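# The price of convex relaxation in inference on high-dimensional single-index treatment rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individualized treatment rules are often learned by replacing the value with a weighted convex surrogate, and Liang et al. (2022) build high-dimensional score tests on such surrogates. We determine how far tests of this kind can be improved through the choice of the surrogate. We work in a Gaussian single-index model with bounded nonnegative weights and a known de-correlation vector. The loss and the penalty may be chosen from the data, with the tested covariate left out, provided that the fitted index and weights are consistent. We derive the exact envelope of local power over this class, and approach it adaptively for sparse rules with independent covariates.

Consider a balanced trial with constant main effect, constant variance $\sigma^2$, and a monotone contrast $\Delta$ of relative size at most $\varepsilon<1$. There, no convex surrogate extracts more information than $(E\Delta')^2/\{\sigma^2(1-\varepsilon)^2\}$. The constant is sharp, and the logistic loss nearly attains it when effects are small. A non-convex score attains $E(\Delta'^2)/\sigma^2$, which can be larger by any factor. For contrasts approaching a jump, we find the limit of the envelope in closed form and show that leaky hinge losses approach it. At an exact jump, convex tests with uniformly bounded index error are suboptimal in rate.

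**Keywords:** Individualized treatment rule; convex surrogate; de-correlated score; power envelope; single-index model.

## 1 Introduction

An individualized treatment rule assigns a treatment to each patient on the basis of covariates. Its empirical value is a weighted classification accuracy, which is hard to maximize. Outcome weighted learning (Zhao et al., 2012) and its augmented version (Zhao et al., 2019) therefore minimize a convex surrogate. Liang et al. (2022) combine this relaxation with the de-correlated score of Ning and Liu (2017) to test whether a covariate enters a high-dimensional rule. They admit a broad class of convex losses. In a single-index model with Gaussian covariates, all of these losses target the direction of the optimal rule (Li and Duan, 1989). The loss is thus free to be tuned for power, and one may hope that a good choice makes the relaxation costless.

Much of the theory of surrogates concerns consistency and excess risk (Bartlett et al., 2006). Liu et al. (2026) give conditions under which a surrogate yields root-$n$ inference in the maximum score model. Bennett and Kallus (2020) show that minimizing a correctly specified logistic surrogate need not be efficient for policy parameters. Eftekhari et al. (2021) reduce the variance of debiased least squares in Gaussian single-index models by estimating the link. These results do not bound what the best convex loss can achieve.

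Two works on optimal convex losses are closest to ours. Feng et al. (2024) find the optimal convex loss in linear regression by projecting the score onto decreasing functions. Taheri et al. (2020) bound the accuracy of convex losses in binary Gaussian models when the dimension is proportional to the sample size. Their bound is expressed through Fisher information, and it is attained when an associated loss turns out to be convex.

A treatment rule brings an additional constraint. Its scale is not identified, so the surrogate chooses the scale itself. A loss that bends strongly near the decision boundary shrinks the fitted coefficients until little of its curvature is used. We show that this constraint, together with convexity, gives a sharp limit that can lie far below the Fisher information.

In this work, we define a *convex information* $e^*$ and prove that it determines the envelope of local power (Theorem 1). The bound needs only mean-square consistency of the fitted index and weights. It holds for losses that change with the sample size or are selected after seeing the outcomes. We then show that $e^*$ is controlled by the squared average slope of the treatment contrast, whereas a non-convex score uses the average squared slope (Theorem 2). Finally, we treat steep and discontinuous contrasts in balanced trials (Theorems 3 and 4). All proofs are in the supplementary materials, and none relies on the theorems of Liang et al. (2022).

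## 2 Method

### 2.1 Convex relaxation under a single-index model

We observe $n$ independent copies of $(X,A,Y)$. Here $X=(X_1,X_{-1})\in\mathbb R^p$, the treatment is $A\in\{-1,1\}$, and larger outcomes $Y$ are preferred. Let
$$Z=X_1-X_{-1}^\top w^*,\qquad T=X^\top\theta,\qquad \theta_1=0,$$
where the de-correlation vector $w^*$ is known. Given $(X,A)$, the outcome has density $p(y\mid A,T+\eta Z)$. Thus $\eta$ is the coefficient of $X_1$ in the index, and we test $H_0:\eta=0$.

Let $q_a(t)$ be the mean of $p(\cdot\mid a,t)$, and let $\Delta=(q_1-q_{-1})/2$ be the contrast. We assume $t\Delta(t)\ge0$, so that the linear rule $\mathrm{sgn}(T+\eta Z)$ is optimal under the usual identification conditions. Expectations are taken under $H_0$ unless stated otherwise, and $E\Delta'$ stands for $E\Delta'(T)$. We write $\gamma$ and $\Phi$ for the standard normal density and distribution function. The sample mean is $E_n$, with norm $\|\cdot\|_n$ and inner product $\langle\cdot,\cdot\rangle_n$.

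For nonnegative weights $\Omega_\pm$ and a convex function $\phi$, the relaxed loss is
$$l_\phi(\beta;\Omega)=\Omega_+\phi(X^\top\beta)+\Omega_-\phi(-X^\top\beta).$$
Liang et al. (2022) form $\Omega_\pm$ from the positive and negative parts of
$$W_a=Q^m(a;X)+\frac{I\{A=a\}\{Y-Q^m(a;X)\}}{\pi(a;X)},\tag{1}$$
where $\pi$ is the propensity score and $Q^m$ is a working outcome model. When both $W_a$ are nonnegative, their weights are $\Omega_+=W_1$ and $\Omega_-=W_{-1}$. If the $W_a$ are bounded, this can be arranged by adding a constant to $Y$ and $Q^m$.

### 2.2 Convex relaxation tests

Let $\mathcal G$ be generated by $(X_{i,-1},A_i,Y_i)$, $i\le n$, and any auxiliary randomization. A $\mathcal G$-measurable score vector $\psi\in\mathbb R^n$ defines the statistic
$$S=\sum_{i}\psi_iZ_i\Big/\Big(\sum_i\psi_i^2\Big)^{1/2},\tag{2}$$
with $S=0$ if $\psi=0$. We reject when $|S|>z=\Phi^{-1}(1-\alpha/2)$.

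Split the sample at random into a fixed number $K\ge1$ of folds of nearly equal size. On fold $k$, choose the following objects in any $\mathcal G$-measurable way:

- estimated weights $\widehat\Omega_\pm$;
- a differentiable convex loss $\phi_k$ with $\phi_k'(0)<0$;
- a penalty $P_k$, with values in $[0,\infty]$ and $P_k(0)=0$, such that $P_k(c\beta)\le P_k(\beta)$ for $0\le c\le1$;
- a minimizer $\widehat\beta^{(k)}$ of $E_n^{(k)}l_{\phi_k}(\beta;\widehat\Omega)+P_k(\beta)$ subject to $\beta_1=0$, where $E_n^{(k)}$ averages over the fold.

For $i$ in fold $k$, put
$$\psi_i=-\widehat\Omega_{+,i}\,\phi_k'(X_i^\top\widehat\beta^{(k)})+\widehat\Omega_{-,i}\,\phi_k'(-X_i^\top\widehat\beta^{(k)}).$$
We call the resulting test a *convex relaxation test*. The penalty may be the lasso, SCAD, ridge or a norm constraint, with any tuning. The choices may also use knowledge of the null distribution.

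The statistic of Liang et al. (2022) estimates $w^*$ and retains $X_1$ in the fit. For a fixed loss, these steps are designed to be asymptotically negligible. By contiguity, any statistic within $o_p(1)$ of (2) under $H_0$ has the same local power in Theorem 1.

### 2.3 Convex information

Write $\omega_\pm(T)=E(\Omega_\pm\mid T)$ and $m(t)=\omega_+(t)+\omega_-(-t)$. At $\beta=c\theta$ with $c>0$, the loss enters only through the nonincreasing function $f(t)=-\phi'(ct)$. Define
$$\psi_f=\Omega_+f(T)-\Omega_-f(-T)$$
and
$$N(f)=E\{m'(T)f(T)\},\qquad R(f)=E\{Tm(T)f(T)\},\qquad V(f)=E\psi_f^2 .$$
The efficacy of $f$ is $e(f)=N(f)^2/V(f)$. The inequality $R(f)\ge0$ says that shrinking $\beta$ toward zero does not reduce the surrogate risk. The *convex information* is
$$e^*=\sup_{f\in\mathcal F}e(f),\qquad \mathcal F=\{f\in L^2(\gamma):\ f\ne0,\ f\text{ nonincreasing},\ R(f)\ge0\}.\tag{3}$$

Integration by parts gives
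$$N(f)=R(f)+\int m\gamma\,d(-f).\tag{4}$$
Hence $N(f)$ can be estimated without estimating $\Delta'$, as in the score matching of Feng et al. (2024).

Algorithm 1 uses this fact. Let $f_0=1$ and $f_j(t)=-\Phi\{(t-a_j)/b_j\}$, where $(a_j,b_j)$ enumerates the rational pairs with $b_j>0$. We fit over the constraint set of Plan and Vershynin (2013),
$$\mathcal K=\{\beta:\ \beta_1=0,\ \|\beta\|_2\le1,\ \|\beta\|_1\le s^{1/2}\}.$$

> **Algorithm 1: A test with a learned convex loss**
>
> **Input:** the data, weights $\widehat\Omega_\pm$, and integers $s$ and $J$.
>
> 1. Minimize $E_nl_\phi(\beta;\widehat\Omega)$ over $\mathcal K$ with $\phi(t)=-t$. Call the fitted index $\widetilde T$.
> 2. With $\widetilde\psi_f=\widehat\Omega_+f(\widetilde T)-\widehat\Omega_-f(-\widetilde T)$, set $\widehat V(f)=E_n\widetilde\psi_f^2$, $\widehat R(f)=E_n(\widetilde T\widetilde\psi_f)$ and $\widehat N(f)=\widehat R(f)-E_n\{\widehat\Omega_+f'(\widetilde T)+\widehat\Omega_-f'(-\widetilde T)\}$.
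> 3. Maximize $2\widehat N(f)-\widehat V(f)$ over $f=\sum_{j=0}^Jc_jf_j$ with $c_1,\dots,c_J\ge0$ and $\widehat R(f)\ge0$. Call the solution $\widehat f$.
> 4. Refit over $\mathcal K$ with $\phi(t)=-\int_0^t\widehat f$, and compute (2).

Algorithm 2 lies outside the convex class. It keeps only the patients near the fitted boundary. This kind of localization is familiar from learning halfspaces (Awasthi et al., 2015).

> **Algorithm 2: A boundary test for a balanced trial**
>
> **Input:** the data, a bandwidth $\delta_n$, and a sufficiently large constant $C_0$.
>
> 1. Hard-threshold the coordinates of $E_n(AYX_{-1})$ at $\lambda_n=C_0\{\log(np)/n\}^{1/2}$. Normalize the result to unit length, and call its index $\widehat T$.
> 2. Compute (2) with $\psi_i=A_iY_iI\{|\widehat T_i|\le\delta_n\}$.

## 3 Theoretical properties

The dimension $p$ may grow with $n$. The outcome densities and the null law of $(T,A,Y,\Omega_+,\Omega_-)$ are fixed. We use the following conditions.

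**(C1)** $T$ and $Z$ are standard normal, and $Z$ is independent of $(X_{-1},A)$.

**(C2)** $Y$ is bounded. The family $p(\cdot\mid a,t)$ is differentiable in quadratic mean at every $t$, with bounded Fisher information; $\dot\ell$ denotes its score at $(Y,A,T)$. The contrast $\Delta$ is continuously differentiable, not identically zero, and satisfies $t\Delta(t)\ge0$.

**(C3)** The weights are functions of $(X_{-1},A,Y)$ with values in $[0,B]$. For differentiable $\omega_\pm$ with $\omega_+-\omega_-=2\Delta$,
$$E(\Omega_\pm\mid X)=\omega_\pm(T),\qquad E(\Omega_\pm\dot\ell\mid X)=\omega_\pm'(T).$$
For some $v>0$ and all real $x,y$, we have $E\{(x\Omega_+-y\Omega_-)^2\mid T\}\ge2v(x^2+y^2)$.

**(C4)** The estimated weights lie in $[0,B]$ and satisfy $\|\widehat\Omega_\pm-\Omega_\pm\|_n=o_p(1)$. There are possibly random $c_k>0$ such that the index $\widehat T_i=X_i^\top\widehat\beta^{(k)}/c_k$, for $i$ in fold $k$, satisfies $\|\widehat T-T\|_n=o_p(1)$.

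After scaling, Condition (C1) holds for Gaussian covariates when the propensity does not involve $X_1$. The identities in (C3) hold for nonnegative weights (1) with the true propensity and any bounded working model free of $X_1$. In that case $\omega_\pm=q_{\pm1}$. They also hold for the sign-split weights when the propensity and the working model are constant in $X$. For nonnegative weights (1) with $\pi=1/2$, one can take $v$ to be any positive lower bound on $\mathrm{var}(Y\mid X,A)$. Condition (C4) imposes no rate of convergence.

Let $G_\alpha(x)=\Phi(x-z)+\Phi(-x-z)$ be the power function of the two-sided normal test.

**Theorem 1.** *Assume (C1)–(C3), and let $\eta=hn^{-1/2}$ for a fixed $h$.*

*(a) Every sequence of convex relaxation tests that satisfies (C4) under $H_0$ has*
$$\limsup_{n\to\infty}\ \mathrm{pr}_\eta(|S|>z)\le G_\alpha(h\sqrt{e^*}).$$

*(b) Suppose that $X\sim N(0,I_p)$, $\|\theta\|_0\le s$, $s\log p=o(n^{1/2})$, and the estimated weights satisfy (C4). With probability tending to one, Algorithm 1 is a convex relaxation test, and it satisfies (C4). Its power converges to $G_\alpha(h\sqrt{e_J})$, where $e_J\uparrow e^*$ as $J\to\infty$.*

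**Remark 1.** The same number limits the sandwich confidence intervals of Liang et al. (2022). Let $\phi$ be fixed and twice continuously differentiable. Suppose that its population score vanishes at $\beta^*=c\theta$ with $c>0$, and that $f=-\phi'(c\,\cdot)\in L^2(\gamma)$. Then $R(f)=0$. The de-correlated score has variance $V(f)$, and by (4) the partial Hessian is $N(f)/c$. The sandwich variance for the normalized coefficient $\beta_1^*/c$ is therefore $1/e(f)\ge1/e^*$.

Next, we evaluate $e^*$. By a *balanced trial* we mean that $\pi=1/2$, that $q_a(t)=\mu+a\Delta(t)$ for a constant $\mu$, and that the weights (1) with $Q^m(a;X)=q_a(T)$ are nonnegative and are used as $\Omega_\pm$. Let $e_{\rm logit}$ be the efficacy of the logistic loss at its population scale.

**Theorem 2.** *Assume (C1)–(C3).*

*(a) With $\Lambda=\sup m/\inf m$, we have $e^*\le\Lambda^4(E\Delta')^2/v$.*

*(b) Consider a balanced trial with $\mathrm{var}(Y\mid X,A)=\sigma^2$. Suppose that $\Delta$ is nondecreasing and $|\Delta|\le\varepsilon\mu$ with $0<\varepsilon<1$. Then*
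$$\frac{(E\Delta')^2}{\sigma^2(1+\varepsilon^2)+2\varepsilon^2\mu^2}\ \le\ e_{\rm logit}\ \le\ e^*\ \le\ \frac{(E\Delta')^2}{\sigma^2(1-\varepsilon)^2}.\tag{5}$$
*For every $\varepsilon$, the factor $(1-\varepsilon)^{-2}$ is the smallest possible.*

*(c) In the setting of (b), let $\widehat T$ be $\mathcal G$-measurable with $\|\widehat T-T\|_n=o_p(1)$. The test (2) with*
$$\psi_i=\Delta'(\widehat T_i)A_i\{Y_i-q_{A_i}(\widehat T_i)\}\tag{6}$$
*has limiting power $G_\alpha(h\sqrt{e_{\rm nc}})$ at $\eta=hn^{-1/2}$, where $e_{\rm nc}=E(\Delta'^2)/\sigma^2$.*

When the treatment effect is small relative to $\mu$ and $\sigma$, the two ends of (5) nearly agree. Little is then gained by replacing the logistic loss with another convex loss. To match the power of (6), every such loss needs a sample that is larger by a factor of at least about $E(\Delta'^2)/(E\Delta')^2$. The score (6) uses the true contrast, but the convex tests in Theorem 1(a) are allowed to use it too.

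This factor is large when the contrast is steep near the decision boundary. To study that case, let $F_+$ and $F_-$ be distributions with means $q_+>q_->0$ and variances $v_+,v_->0$. Suppose that they are supported on a bounded subset of $[q_+/2,\infty)$, and that $dF_+/dF_-$ is bounded away from zero and infinity. Shifted binary outcomes are an example.

Let $H$ be odd, nondecreasing and continuously differentiable, with $H=1$ on $[1,\infty)$. Consider the balanced trial with outcome law
$$\tfrac12\{1+aH(t/\kappa)\}F_++\tfrac12\{1-aH(t/\kappa)\}F_-\tag{7}$$
at treatment $a$ and index $t$. For $\kappa=0$, we read $H(t/\kappa)$ as $\mathrm{sgn}(t)$.

**Theorem 3.** *Assume (C1) and (7), and let $\rho=q_-/q_+$. Then*
$$\lim_{\kappa\downarrow0}e^*=\frac{2\gamma(0)^2(q_+-q_-)^2}{v_-+\rho^2v_+}.$$
*The limit is approached by $f=-\phi'$ for the leaky hinge losses $\phi(t)=\max\{\kappa-t,\rho'(\kappa-t)\}$, as $\kappa\downarrow0$ and then $\rho'\downarrow\rho$. In contrast, the efficacy of (6) is at least a positive constant times $1/\kappa$.*

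Leaky losses are used to learn halfspaces under label noise in polynomial time (Bylander, 1994; Diakonikolas et al., 2019). Theorem 3 gives them a statistical optimality property. The best ratio of their two slopes is the ratio of the mean outcomes under the worse and the better treatment.

At $\kappa=0$ the Fisher information is infinite, and the price of convexity becomes a difference in rates.

**Theorem 4.** *Assume (C1) and (7) with $\kappa=0$. Let $\eta=\eta_n>0$ satisfy $n\eta_n^2\to0$.*

*(a) Consider convex relaxation tests for which (C4) and $\max_i|\widehat T_i-T_i|=O_p(1)$ hold under $\eta_n$. Their power is at most $\alpha+o(1)$.*

*(b) Suppose that $X\sim N(0,I_p)$, $\|\theta\|_0\le s$, and $s\log(np)/n^{1/2}=o(\delta_n)$. Algorithm 2 has level at most $\alpha$, and its power tends to one if $n\eta_n^2/\delta_n\to\infty$.*

Both parts apply to a common sequence $\eta_n$ whenever $s\log(np)=o(n^{1/2})$. Under this condition and $X\sim N(0,I_p)$, the extra requirement in (a) follows from an $\ell_1$ error of order $s(\log p/n)^{1/2}$. For bounded $s$ and polynomial $p$, Algorithm 2 detects coefficients of order $n^{-3/4}$ up to a logarithmic factor. The convex tests in (a) need order $n^{-1/2}$.

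## 4 Example

Scenario (II) of Liang et al. (2022) contains a probit-shaped factor in its contrast. Motivated by it, take $\Delta(t)=\varepsilon\mu\{2\Phi(\xi t)-1\}$ in Theorem 2. Two Gaussian integrals give
$$\frac{(E\Delta')^2}{E(\Delta'^2)}=\frac{(1+2\xi^2)^{1/2}}{1+\xi^2}.$$

Table 1 evaluates (5) with $\varepsilon=0.05$ and $\mu=4\sigma$. The treatment difference $2\Delta$ is then at most $0.4\sigma$ in absolute value. For every $\xi$, the best convex loss improves on the efficacy of the logistic loss by at most 20%. At $\xi=5$, it needs more than three times as many patients as (6).

**Table 1.** Bounds on efficiency relative to (6), computed from (5) and rounded outward.

| $\xi$ | 1 | 2 | 5 | 10 |
|---|---|---|---|---|
| Logistic loss, at least | 0.80 | 0.55 | 0.25 | 0.12 |
| Any convex loss, at most | 0.96 | 0.67 | 0.31 | 0.16 |

## 5 Discussion

In the models studied here, a convex relaxation locates the decision boundary consistently but can discard most of the information about an individual coefficient. Tuning the loss cannot recover more than $e^*$. The results favor using the convex fit as a pilot and basing inference on a score that emphasizes the region where the contrast changes.

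The bounds have limits. The weights must estimate the treatment contrast as in (C3). This excludes losses that are localized around a pilot boundary. It also excludes, in general, sign-split weights whose working model varies with the index. We use Gaussian covariates, as in the simulations of Liang et al. (2022), whereas their theorems assume bounded covariates. Finally, our statements about data-dependent losses concern tests. For confidence intervals we prove only the fixed-loss statement in Remark 1.

## Supplementary materials

### S.1 Preliminaries

By (C3) and the symmetry of $T$,
$$E(\psi_f\dot\ell)=N(f),\qquad E(T\psi_f)=R(f),\qquad V(f)\ge4vEf(T)^2.$$
The functions $m$ and $m'$ are bounded. Also $\inf m>0$, because $B\omega_\pm\ge E(\Omega_\pm^2\mid T)\ge2v$. Thus $N$, $R$ and $V$ are continuous on $L^2(\gamma)$, and $e^*\le E\dot\ell^2<\infty$.

Identity (4) follows from $(m\gamma)'=m'\gamma-tm\gamma$, first for bounded $f$ and then by truncation. It shows that $N\ge0$ on $\mathcal F$ and that
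$$N(1)=R(1)=2E\Delta'=2E\{T\Delta(T)\}>0.$$
Since $t\{f(t)-f(0)\}\le0$, we have $R(f)\le f(0)R(1)$, with equality only if $f=f(0)$ almost everywhere. Hence $f(0)>0$ on $\mathcal F$.

The first lemma reduces power to a correlation. Conditioning on everything except the tested covariate is standard in model-X testing (Katsevich and Ramdas, 2022; Liu et al., 2022).

**Lemma 1.** *Assume (C1) and (C2). For a $\mathcal G$-measurable $\psi$, let $\zeta_n=\langle\psi,\dot\ell\rangle_n/\|\psi\|_n$. The power of (2) at $\eta=hn^{-1/2}$ is $E[G_\alpha(h\zeta_n)I\{\psi\ne0\}]+o(1)$.*

*Proof.* The root densities are Lipschitz in $t$ in $L^2$, because the Fisher information is bounded. By dominated convergence, the model in $\eta$ is differentiable in quadratic mean at zero, with score $Z\dot\ell$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), its likelihood ratio is $L_n=\widetilde L_n\{1+o_p(1)\}$, where
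$$\widetilde L_n=\exp\Big(hn^{-1/2}\sum_i\dot\ell_iZ_i-h^2\|\dot\ell\|_n^2/2\Big).$$
The variables $\widetilde L_n$ have mean one and converge in law to a variable with mean one, so they are uniformly integrable. Therefore $E(\widetilde L_n-L_n)_+\to0$. In other words, the alternative is within $o(1)$ in total variation of the law with density $\widetilde L_n$.

Under that law, $\mathcal G$ has its null distribution. Given $\mathcal G$, the $Z_i$ are independent $N(hn^{-1/2}\dot\ell_i,1)$, so $S\sim N(h\zeta_n,1)$ when $\psi\ne0$. ∎

The second lemma controls all convex losses at once. It places no bound on the growth of the loss.

**Lemma 2.** *Assume (C1)–(C3). Let $\widehat T_i$ and $\widehat\Omega_{\pm,i}\in[0,B]$ be arbitrary random variables with $\|\widehat T-T\|_n+\|\widehat\Omega_\pm-\Omega_\pm\|_n=o_p(1)$. Let $\widehat f$ be a random nonincreasing function with $\widehat f(0)>0$, and put*
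$$\psi_i=\widehat\Omega_{+,i}\widehat f(\widehat T_i)-\widehat\Omega_{-,i}\widehat f(-\widehat T_i).$$

*(i) Fix $L\ge1$ and let $M_L=\sup_{|t|\le L}|\widehat f(t)|$. With probability tending to one,*
$$E_n[\psi^2I\{L<\widehat T\le L+1\}]\ge\tfrac v2\{1-\Phi(L)\}M_L^2.\tag{8}$$
*This part uses only the normality of $T$, the boundedness of the weights and the last inequality of (C3).*

*(ii) If $\langle\psi,\widehat T\rangle_n\ge0$, then $|\langle\psi,\dot\ell\rangle_n|\le\{\sqrt{e^*}+o_p(1)\}\|\psi\|_n$.*

*Proof.* Let $\mathcal M$ be the class of monotone functions from $\mathbb R$ to $[-1,1]$. It has finite $L^1$ bracketing numbers under every finite measure. The bracketing law of large numbers (van der Vaart and Wellner, 1996, Theorems 2.4.1 and 2.7.5) gives, for every integrable function $U$ of an observation,
$$\sup_{f,g\in\mathcal M}|(E_n-E)\{Uf(T)g(T)\}|=o_p(1).\tag{9}$$
For $f\in\mathcal M$ and $\delta>0$,
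$$|f(\widehat T)-f(T)|\le|f(T-\delta)-f(T+\delta)|+2I\{|\widehat T-T|>\delta\}.$$
The first term on the right has mean at most $4\gamma(0)\delta$. Applying (9) and letting $\delta\downarrow0$ yields
$$\sup_{f\in\mathcal M}\|f(\widehat T)-f(T)\|_n=o_p(1).\tag{10}$$

*(i)* Set $g(t)=\max\{\widehat f(t),0\}/\widehat f(-t)$ for $t\ge0$, and $g(t)=1$ for $t<0$. This function is nonincreasing with values in $[0,1]$. If $\widehat f(\widehat T_i)<0$, the two terms of $\psi_i$ have the same sign. Considering the two possible signs of $\widehat f(\widehat T_i)$, we find that for $\widehat T_i>L$,
$$|\psi_i|\ge\widehat f(-L)\,|\widehat\Omega_{-,i}-\widehat\Omega_{+,i}g(\widehat T_i)|,\qquad |\psi_i|\ge\max\{-\widehat f(L),0\}\,\widehat\Omega_{+,i}.$$
Moreover, $M_L=\max\{\widehat f(-L),-\widehat f(L)\}$.

By (9), (10) and (C3), both
$$E_n\big[\{\widehat\Omega_--\widehat\Omega_+g(\widehat T)\}^2I\{L<\widehat T\le L+1\}\big]\quad\text{and}\quad E_n\big[\widehat\Omega_+^2I\{L<\widehat T\le L+1\}\big]$$
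are at least $2v\{\Phi(L+1)-\Phi(L)\}-o_p(1)$. For $L\ge1$ we have $\Phi(L+1)-\Phi(L)\ge\{1-\Phi(L)\}/2$. This proves (8).

*(ii)* We may assume $\psi\neq0$ and rescale $\widehat f$ so that $\|\psi\|_n=1$. Fix an integer $D\ge1$. The intervals $(L,L+1]$, $L=D,\dots,2D-1$, are disjoint. For one of them, the left side of (8) is at most $1/D$. We use this random $L$. With probability tending to one, (8) gives
$$M_L^2\{1-\Phi(L)\}\le 2/(vD).$$

Let $f_L(t)=\widehat f(\max\{-L,\min(t,L)\})$, and define $\psi^L$ as $\psi$ with $f_L$ in place of $\widehat f$. Then $f_L$ is bounded by a constant depending only on $D$ and $v$. Also $\psi^L_i=\psi_i$ when $|\widehat T_i|\le L$. With probability tending to one,
$$E_n[(\psi^L)^2I\{|\widehat T|>L\}]\le(2BM_L)^2\cdot3\{1-\Phi(L)\}\le24B^2/(vD).$$
Hence $\|\psi^L\|_n^2\le1+24B^2/(vD)$. The vector $\psi-\psi^L$ has norm bounded uniformly in $D$, and it is supported on $\{|\widehat T|>D\}$.

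For $U=T$ and $U=\dot\ell$, we have $E_n[U^2I\{|\widehat T|>D\}]\to E[U^2I\{|T|>D\}]$ in probability. By the Cauchy–Schwarz inequality,
$$|\langle\psi-\psi^L,U\rangle_n|\le\tau_D+o_p(1),$$
where $\tau_D$ denotes deterministic numbers tending to zero as $D\to\infty$. In addition, $\langle\psi,T\rangle_n\ge-\|\widehat T-T\|_n$.

Now apply (9) and (10) to the bounded function $f_L$. We obtain
$$V(f_L)\le1+\tau_D+o_p(1),\qquad R(f_L)\ge-\tau_D-o_p(1),\qquad |\langle\psi,\dot\ell\rangle_n-N(f_L)|\le\tau_D+o_p(1).$$
Put $c=\max\{-R(f_L),0\}/R(1)$. Then $f_L+c\in\mathcal F\cup\{0\}$, so
$$0\le N(f_L+c)\le\{e^*V(f_L+c)\}^{1/2}.$$
Here $N$ is linear, $V^{1/2}$ is a norm, and $c\le\tau_D/R(1)+o_p(1)$. Letting $n\to\infty$ and then $D\to\infty$ proves the claim. ∎

### S.2 Proof of Theorem 1

*(a)* Shrinking $\widehat\beta^{(k)}$ does not increase the penalty. Therefore $c\mapsto E_n^{(k)}l_{\phi_k}(c\widehat\beta^{(k)};\widehat\Omega)$ is minimized over $[0,1]$ at $c=1$. Its derivative there is nonpositive, which means that $E_n^{(k)}(\psi\widehat T)\ge0$.

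Lemma 2(ii) thus applies on each fold, with $\widehat f(t)=-\phi_k'(c_kt)$. Summing over the folds and using the Cauchy–Schwarz inequality gives $|\zeta_n|\le\sqrt{e^*}+o_p(1)$. Since $G_\alpha(x)$ increases with $|x|$, Lemma 1 gives the bound.

*(b)* We first treat a fixed $f\in\mathcal F$ of the form used in Step 3. Let $\phi(t)=-\int_0^tf$, which is Lipschitz and vanishes at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give
$$E\sup_{\beta\in\mathcal K}|(E_n-E)l_\phi(\beta;\Omega)|\le C(s\log p/n)^{1/2}\to0.$$
The largest entry of $|E_nXX^\top-I_p|$ is $O_p\{(\log p/n)^{1/2}\}$. Hence $\|X^\top u\|_n^2=\|u\|_2^2+o_p(1)$ uniformly over $\|u\|_1\le2s^{1/2}$. By the Cauchy–Schwarz inequality, replacing $\Omega$ with $\widehat\Omega$ changes the empirical loss by $o_p(1)$, uniformly on $\mathcal K$.

Write $\beta=c\theta+u$ with $u\perp\theta$ and $b=\|u\|_2$. The population loss is
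$$E\{m(T)\phi(cT+bZ')\},$$
where $Z'$ is standard normal and independent of $T$. This function of $(c,b)$ does not depend on $n$. It is convex, with gradient $(-R(f),0)$ at $(1,0)$. If $f$ is not constant, it is strictly convex. If $f$ is constant, then $R(f)>0$. In either case, $(1,0)$ is its unique minimizer on the unit disc. Since $\theta\in\mathcal K$, it follows that
$$\|\widehat\beta-\theta\|_2+\|X^\top\widehat\beta-T\|_n=o_p(1).\tag{11}$$
The loss is linear in the coefficients $c_0,\dots,c_J$. So (11) also holds for a random $\widehat f$ whose coefficients converge in probability to those of $f$.

Taking $f=1$ shows that the pilot $\widetilde T$ is consistent. The $f_j$ and $f_j'$ are bounded and Lipschitz. By (4), the coefficients of the forms $\widehat N,\widehat R,\widehat V$ therefore converge to those of $N,R,V$. The form $V$ is positive definite because the $f_j$ are linearly independent.

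Since $R(1)>0$, we may use $\widehat R(f)$ as a coordinate in place of $c_0$. Step 3 then maximizes a quadratic function over a fixed orthant, and this function has a strictly concave limit. Hence $\widehat f$ converges to the population maximizer $f^{(J)}$.

Maximizing $2N-V$ along rays shows that $e_J=e(f^{(J)})$ is the largest efficacy in this finite-dimensional cone. In particular, $e_J\ge e(1)>0$, so $f^{(J)}\in\mathcal F$ and $f^{(J)}(0)>0$. Now (11) gives (C4) and $\|\psi-\psi_{f^{(J)}}\|_n=o_p(1)$. Thus $\zeta_n\to\sqrt{e_J}$ in probability, and Lemma 1 gives the power.

Finally, constants plus nonnegative combinations of the $f_j$ are dense among the nonincreasing functions in $L^2(\gamma)$. Adding a vanishing constant to an approximation restores the constraint $R\ge0$. By continuity, $e_J\uparrow e^*$. ∎

### S.3 Proof of Theorem 2

*(a)* Let $f\in\mathcal F$, and let $T'$ be an independent copy of $T$. Write $m_0=\inf m$ and $m_1=\sup m$. Since $(T-T')\{f(T')-f(T)\}\ge0$,
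$$\begin{aligned}R(1)E(mf)-R(f)Em&=\tfrac12E\big[m(T)m(T')(T-T')\{f(T')-f(T)\}\big]\\&\ge-m_0^2E\{Tf(T)\}=m_0^2\int\gamma\,d(-f).\end{aligned}$$
Insert this in (4), and use $R(f)\ge0$ and $m_1Em\ge m_0^2$. This gives
$$N(f)\le R(f)+\frac{m_1}{m_0^2}\{R(1)E(mf)-R(f)Em\}\le\Lambda^2R(1)(Ef^2)^{1/2}.$$
The claim follows from $R(1)=2E\Delta'$ and $V(f)\ge4vEf^2$.

*(b)* In any balanced trial with conditional variances $\sigma_a^2(T)$,
$$V(f)=E\{q_1(T)f(T)-q_{-1}(T)f(-T)\}^2+2E[\{\sigma_1^2(T)+\sigma_{-1}^2(-T)\}f(T)^2].\tag{12}$$
Here $m=2\mu(1+r)$, where $r(t)=\{\Delta(t)-\Delta(-t)\}/(2\mu)$ is odd, nondecreasing and bounded by $\varepsilon$ in absolute value. Put $d=Er'=E\{Tr(T)\}=E\Delta'/\mu$.

*Upper bound.* Let $\lambda=\varepsilon/(1-\varepsilon)$. We claim that every nonincreasing $f\in L^2(\gamma)$ satisfies
$$E(r'f)+\lambda E\{T(1+r)f\}\le(1+\lambda)\,d\,Ef.\tag{13}$$
Equality holds for constants. A bounded nonincreasing function is almost everywhere a constant plus a nonnegative mixture of the indicators $I\{\cdot\le t\}$. By linearity and continuity, it suffices to check these indicators.

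For $f=I\{\cdot\le t\}$, integration by parts shows that the left side of (13) minus the right side is
$$\{r(t)-\lambda\}\gamma(t)+(1+\lambda)\Gamma(t),\qquad \Gamma(t)=\int_{-\infty}^t\{ur(u)-d\}\gamma(u)\,du .$$

- If $t<0$, then $r(t)\le0$ and $\Gamma(t)\le\varepsilon\gamma(t)$. Since $(1+\lambda)\varepsilon=\lambda$, the expression is nonpositive.
- If $t\ge0$, then $r(t)\le\varepsilon\le\lambda$. Also $\Gamma(0)=\Gamma(\infty)=0$, and $ur(u)-d$ is nondecreasing on $[0,\infty)$. Hence $\Gamma(t)\le0$, and the expression is again nonpositive.

This proves (13). For $f\in\mathcal F$, the second term of (13) is nonnegative, so
$$0\le N(f)\le2(E\Delta')(Ef)/(1-\varepsilon).$$
By (12), $V(f)\ge4\sigma^2Ef^2$. The upper bound in (5) follows.

*Logistic loss.* Up to a positive factor, $f=1-g$ with $g(t)=\tanh(ct/2)$. The equation $R(f)=0$ reads $E\{Tg(T)\}=d$. It has a unique solution $c>0$, because $0<d\le\varepsilon E|T|<E|T|$. Since $r'$ is even and $g$ is odd, $N(f)=2E\Delta'$. By (12),
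$$V(f)=4E(\Delta-\mu g)^2+4\sigma^2(1+Eg^2).$$

Let $U=|T|$. On $(0,\infty)$, the function $g(u)$ increases and $g(u)/u$ decreases. Apply Chebyshev's association inequality, first under the size-biased law of $U$ and then under the law of $U$. This gives
$$Eg(U)^2\,EU\le E\{Ug(U)\}\,Eg(U),\qquad Eg(U)\,EU\le E\{Ug(U)\}.$$
Thus $Eg^2\le(d/EU)^2\le\varepsilon^2$. Since $\Delta g\ge0$, we also have $E(\Delta-\mu g)^2\le2\varepsilon^2\mu^2$. This proves the lower bound in (5).

*Sharpness.* Let $Y$ equal $\mu+A\Delta(T)$ plus an independent centered error. Take the error to have finite Fisher information and absolute value at most $(1-\varepsilon)\mu/2$, so that the weights are nonnegative.

Fix $b>0$ and $0<j<2\varepsilon/(1-\varepsilon)$. Let $\Delta$ be smooth, odd and nondecreasing, with $\Delta=0$ on $[-b,b]$ and $\Delta=\varepsilon\mu$ on $[b+\kappa,\infty)$. Take $f=1+jI\{\cdot\le-b\}$. As $\kappa\downarrow0$,
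$$R(f)\to2\mu\{2\varepsilon-j(1-\varepsilon)\}\gamma(b)>0,$$
so $f\in\mathcal F$ for small $\kappa$. By symmetry, $N(f)=2(1+j/2)E\Delta'$. By (12), $V(f)\le4\sigma^2+C\{1-\Phi(b)\}$, where $C$ does not depend on $b$ or $\kappa$. Now let $b\to\infty$ and $j\uparrow2\varepsilon/(1-\varepsilon)$, with $\kappa$ small enough at each stage. Then $\sigma^2e(f)/(E\Delta')^2\to(1-\varepsilon)^{-2}$.

*(c)* The functions $\Delta'$ and $q_a$ are bounded and continuous. So (6) is within $o_p(1)$ in $\|\cdot\|_n$ of $\psi^\circ=\Delta'(T)A\{Y-q_A(T)\}$. We have $E(\dot\ell\mid X,A)=0$ and $E(Y\dot\ell\mid X,A)=A\Delta'(T)$. Hence
$$E(\psi^\circ\dot\ell)=E(\Delta'^2),\qquad E(\psi^\circ)^2=E\{\Delta'(T)^2\sigma_A^2(T)\}.\tag{14}$$
Lemma 1 completes the proof. ∎

### S.4 Proof of Theorem 3

For $\kappa>0$, model (7) satisfies (C2) and (C3), with $m=2q_1$ and $\sigma_{-1}^2(-t)=\sigma_1^2(t)\ge\min(v_+,v_-)$. For $\pm t>\kappa$, we have $q_1(t)=q_\pm$ and $\sigma_1^2(t)=v_\pm$.

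Take $\kappa\le1$ and $f\in\mathcal F$ with $Ef^2=1$. By monotonicity, $|f|$ is bounded on $[-1,1]$ by an absolute constant. The remainder terms below are therefore uniform in $f$. Put $x=f(-\kappa)>0$. Since $q_1'$ is nonnegative and supported on $[-\kappa,\kappa]$,
$$N(f)\le2(q_+-q_-)\gamma(0)x.$$

The constraint $R(f)\ge0$ gives
$$q_+E[Tf(T)I\{T>0\}]\ge q_-E[|T|f(T)I\{T<0\}]-O(\kappa^2)\ge q_-\gamma(0)x-O(\kappa^2).$$
Since $f$ is nonincreasing, Chebyshev's association inequality gives
$$E[Tf(T)I\{T>0\}]\le\gamma(0)E(f\mid T>0)\le\gamma(0)\{E(f^2\mid T>0)\}^{1/2}.$$
Thus $E(f^2\mid T>0)\ge\rho^2x^2-O(\kappa^2)$. Also $f\ge x$ on $(-\infty,-\kappa]$. By (12),
$$V(f)\ge2(v_-+\rho^2v_+)x^2-O(\kappa).$$
Since $V(f)\ge4\min(v_+,v_-)$, we conclude that
$$e(f)\le\frac{2\gamma(0)^2(q_+-q_-)^2}{v_-+\rho^2v_+}\{1+O(\kappa)\}.$$

Conversely, fix $\rho'\in(\rho,1)$. Let $f=1$ on $(-\infty,\kappa]$ and $f=\rho'$ on $(\kappa,\infty)$. As $\kappa\downarrow0$,
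$$R(f)\to2\gamma(0)(q_+\rho'-q_-)>0,\qquad N(f)\to2\gamma(0)(q_+-q_-),$$
$$V(f)\to(q_+\rho'-q_-)^2+2(v_-+\rho'^2v_+).$$
Letting $\rho'\downarrow\rho$ gives the matching lower bound.

By (14), the efficacy of (6) is at least $E(\Delta'^2)/\sup\sigma_a^2$. Moreover, $E(\Delta'^2)\ge(E\Delta')^2/\mathrm{pr}(|T|\le\kappa)$ and $E\Delta'\to\gamma(0)(q_+-q_-)$. This proves the last claim. ∎

### S.5 Proof of Theorem 4

In this proof, probabilities refer to $\eta=\eta_n$. Couple the sample with a null sample that has the same $(X_i,A_i)$, in such a way that the outcomes agree unless $|T_i|\le\eta|Z_i|$.

Given $\mathcal G$, the $Z_i$ are independent, with laws $\nu_i$ that depend only on $(T_i,A_i,Y_i)$. Put
$$b_i=\int|u|\,|\nu_i-N(0,1)|(du).$$
This quantity bounds both $|E(Z_i\mid\mathcal G)|$ and the Wasserstein-1 distance between $\nu_i$ and $N(0,1)$.

Given $T_i$, consider the joint law of $Z_i$ and $(A_i,Y_i)$, and the product of their two marginal laws. Comparing each with the null joint law through the coupling gives
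$$E(b_i\mid T_i)\le2E[(1+|Z_i|)I\{|T_i|\le\eta|Z_i|\}\mid T_i].$$
Consequently, for $x\ge0$,
$$E[b_iI\{|T_i|>x\}]\le2\eta\,E[(1+|Z|)|Z|I\{|Z|>x/\eta\}].\tag{15}$$

*(a)* On an enlarged probability space, construct standard normal variables $Z_i^0$, independent of each other and of $\mathcal G$, such that $E(|Z_i-Z_i^0|\mid\mathcal G)\le b_i$. Let $S^0$ be (2) computed with $Z^0$ in place of $Z$. Given $\mathcal G$, it is standard normal unless $\psi=0$.

The two coupled samples differ in a vanishing fraction of outcomes. So $\widehat\Omega_\pm$ are also consistent for the weights of the null sample, and Lemma 2(i) applies on each fold. Since $\max_i|\widehat T_i-T_i|=O_p(1)$, inequality (8) gives
$$\max_{i:\,|T_i|\le1}\frac{|\psi_i|}{(\sum_j\psi_j^2)^{1/2}}=O_p(n^{-1/2}).$$
For the remaining $i$, this ratio is at most one. Applying (15) with $x=0$ and $x=1$, we obtain
$$E(|S-S^0|\mid\mathcal G)\le O_p(n^{-1/2})\sum_ib_i+\sum_{|T_i|>1}b_i=O_p(n^{1/2}\eta)+o_p(1)=o_p(1).$$
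This proves (a).

*(b)* Under $H_0$ and given $\mathcal G$, the statistic is standard normal or zero. This gives the level.

Under the alternative, let $c_\eta=(q_+-q_-)\gamma(0)(1+\eta^2)^{-1/2}$. Then
$$E(AYX_{-1})=c_\eta\theta_{-1},\qquad E(AYZ)=c_\eta\eta.$$
The variables $AYX_j$ are uniformly sub-Gaussian. For large $C_0$, with probability tending to one, all their sample means are within $\lambda_n/2$ of their expectations. The thresholded vector then has $\ell_1$ error at most $2s\lambda_n$.

Both $\max_{i,j}|X_{ij}|$ and $\max_i|T_i|$ are $O_p\{\log^{1/2}(np)\}$. After normalization, we therefore have
$$\max_i|\widehat T_i-T_i|=O_p\{s\log(np)/n^{1/2}\}=o_p(\delta_n).$$
We work on the $\mathcal G$-measurable event that this maximum is at most $\delta_n/2$. On this event, $\sum_i\psi_i^2=O_p(n\delta_n)$ and
$$\sum_i\psi_iZ_i=\sum_{|T_i|\le\delta_n/2}A_iY_iZ_i+\sum_{\delta_n/2<|T_i|\le2\delta_n}\psi_iZ_i .$$

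The assumptions imply $\eta/\delta_n\to0$. Hence (15) gives $E[b_iI\{|T_i|>\delta_n/2\}]=o(\eta)$. The first sum therefore has mean $n\eta\{c_\eta+o(1)\}$, and its variance is $O(n\delta_n)$. Given $\mathcal G$, the second sum has mean $o_p(n\eta)$ and variance at most
$$C\sum_iI\{|T_i|\le2\delta_n\}E(Z_i^2\mid\mathcal G)=O_p(n\delta_n).$$
Thus
$$\sum_i\psi_iZ_i=n\eta\{c_\eta+o_p(1)\}+O_p\{(n\delta_n)^{1/2}\}.$$
Since $n\eta^2/\delta_n\to\infty$, we conclude that $S\to\infty$ in probability. ∎
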